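# A DIMENSION THRESHOLD FOR LOCAL SYMMETRIC DUALITY WITH VARIABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when one point is locally efficient for both programs of a symmetric dual pair whose weight vector is free in each program. Suppose that there are $k\ge2$ semialgebraic $C^2$ objectives on $R^n\times R^m$, with polyhedral support function terms. If $\min(m,n)>k$, then for almost every linear perturbation there is no such point with definite Hessians, except possibly the origin. If $\min(m,n)\le k$, there are quadratic programs in which nonzero points of this kind survive all small linear perturbations. Under a transversality condition, we also give a sharp bound for the dimension of the set of their values.

**Keywords and phrases.** Symmetric duality, multiobjective programming, variable weights, generic property.

2020 Mathematics Subject Classification. Primary 90C29, 90C46.

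**1. Introduction.** Symmetric duality goes back to Dorn [3] and to Dantzig, Eisenberg, and Cottle [1]. Weir and Mond [12] treated several objectives, Mond and Schechter [8] introduced support function terms, and Yang, Wang, and Li [13] combined the two. The programs of [13] contain a variable weight vector $\lambda$. Their strong duality theorem starts from an efficient primal solution and produces a dual solution which is efficient *after $\lambda$ has been fixed*. Can that solution stay efficient when $\lambda$ is released, and can it do so stably?

For local efficiency, the answer depends on the dimensions. We consider semialgebraic kernels, polyhedral support functions, and nonzero points with definite Hessians. Such points generically fail to solve both programs when $\min(m,n)>k$ (Theorem 3.4), and they can do so stably whenever $\min(m,n)\le k$ (Theorem 3.5). The gradients are not assumed to be linearly independent. Indeed, the threshold is decided by points where independence fails. Our main tool equates the loss of rank at a transversal point with the index of a quadratic form. It also bounds the dimension of the set of common efficient values at such points (Theorem 3.3).

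Minimax and maximin values of vector functions are known to differ in general [7, 9]. The closest result in spirit that we know is Dubey's theorem on the generic inefficiency of Nash equilibria [6]. The use of linear perturbations and semialgebraic dimension counts follows [5, 11]. We know of no published result that gives the threshold.

**2. Notation and preliminaries.** Vector inequalities, strict or not, are componentwise. Let $k\ge2$ and $e=(1,\dots,1)^T\in R^k$, and put

$$E=e^\perp,\qquad d=\dim E=k-1,\qquad \Lambda=\{\lambda>0:e^T\lambda=1\}. \tag{2.1}$$

The orthogonal projection onto $E$ is $\Pi$. We write $s(x\mid C)=\max_{w\in C}x^Tw$, and $R^J$ for the space of vectors supported in an index set $J$. The negative index of a quadratic form is the number of its negative eigenvalues, and similarly for the positive index.

A feasible point of a minimization problem, with value $p_0$, is *locally weakly efficient* if no nearby feasible point has a value $p<p_0$. It is *locally efficient* if none has $p\le p_0$, $p\ne p_0$. The inequalities are reversed for maximization.

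We use the minimax theorem on compact convex sets, and the fact that relative interiors of convex sets commute with sums [10]. We also need the Lyusternik–Graves theorem [2] in the following form. Let $\Psi(u,v)$ and $D_u\Psi(u,v)$ be continuous, with $D_u\Psi$ onto at some point. Then there is $c>0$ such that, for all nearby $(u,v)$ and all small $\pi$, some $u'$ satisfies

$$\Psi(u',v)=\Psi(u,v)+\pi,\qquad |u'-u|\le c|\pi|. \tag{2.2}$$

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the following facts [4].

- Sets defined from semialgebraic data by first-order formulas are semialgebraic.
- Semialgebraic selections exist, and semialgebraic maps are $C^1$ on the cells of a finite partition.
- Boundaries of semialgebraic sets have measure zero.
- If the nonempty fibres of a semialgebraic map all have dimension $t$, then the dimension of its domain exceeds that of its image by $t$.

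**3. Symmetric duality with variable weights.** Let $f=(f_1,\dots,f_k):R^n\times R^m\to R^k$ be $C^2$ and semialgebraic, for instance polynomial. Let $C_i\subset R^n$ and $D_i\subset R^m$ be nonempty polytopes. Denote by $G$ and $H$ the matrices with columns $\nabla_yf_i-z_i$ and $\nabla_xf_i+w_i$, and put $g=G\lambda$, $h=H\lambda$. With the same letters for the variables of both programs, the pair of [13] is as follows.

Primal (VP),

$$\text{minimize } P=\big(f_i(x,y)+s(x\mid C_i)-y^Tz_i\big)_{i=1}^k \tag{3.1}$$

subject to $g\le0$, $y^Tg\ge0$, $z_i\in D_i$, $\lambda\in\Lambda$, $x\ge0$.

Dual (VD),

$$\text{maximize } Q=\big(f_i(x,y)-s(y\mid D_i)+x^Tw_i\big)_{i=1}^k \tag{3.2}$$

subject to $h\ge0$, $x^Th\le0$, $w_i\in C_i$, $\lambda\in\Lambda$, $y\ge0$.

Changing the sign of $f$ and exchanging $(x,C_i)$ with $(y,D_i)$ interchanges the programs. Thus every statement about (VP) has a mirror statement about (VD).

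A tuple $\sigma=(x,y,\lambda,z,w)$ is *matched* if it is feasible for both programs and $P=Q$. Equivalently, it is feasible for both and

$$y^Tg=x^Th=0,\qquad x^Tw_i=s(x\mid C_i),\qquad y^Tz_i=s(y\mid D_i). \tag{3.3}$$

Its value is $L(x,y)$, where $L_i=f_i+s(x\mid C_i)-s(y\mid D_i)$. The strong duality theorem of [13] produces such a tuple. We call $\sigma$ *nonzero* if $(x,y)\ne0$. Write the Hessian form of $\lambda^Tf$ at $(x,y)$ as

$$W(\xi,\eta)=\xi^TA\xi+2\xi^TM\eta-\eta^TB\eta. \tag{3.4}$$

A *joint solution* is a matched tuple at which $A$ and $B$ are positive definite and which is locally weakly efficient for both (VP) and (VD), with $\lambda$ free. We shall often use the following consequence of this definition.

(O) *A matched tuple that is sufficiently close to a joint solution, and has the same value, is a joint solution.*

We now attach some linear data to a matched tuple. Let $\mathcal Y$ be the normal cone of the polyhedron $\sum\lambda_iD_i-R^m_+$ at the point $\nabla_y(\lambda^Tf)=\sum\lambda_iz_i+g$. By (3.3), $y\in\mathcal Y$. Let $\mathcal Y_0$ be the smallest face of $\mathcal Y$ containing $y$, and let $Y$, $Y_0$ be the spans of these cones. The vectors in the relative interior of $\mathcal Y$ have a common support $J$ and expose a common face $F_i$ of $D_i$. If $U_i$ is the subspace parallel to $F_i$, then

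$$Y^\perp=U_1+\dots+U_k+R^{J^c}. \tag{3.5}$$

Define $\mathcal X,\mathcal X_0,X,X_0$ in the same way from $x$ and the point $\sum\lambda_iw_i-h$ of $\sum\lambda_iC_i-R^n_+$. The four cones form the *type* of $\sigma$. There are finitely many types, since the normal fans do not depend on $\lambda$.

The tuple is *reduced* if each $z_i$ lies in the relative interior of $F_i$, if $g_l<0$ for $l\notin J$, and if the mirror conditions hold for $w$ and $h$. The point $\sum\lambda_iz_i+g$ is relatively interior to $\sum\lambda_iF_i-R^{J^c}_+$, so it has a decomposition of this kind. Taking convex combinations, we see that any matched tuple becomes reduced after an arbitrarily small change of $z$ and $w$. Its value does not change.

The failure of linear independence is measured by

$$K_P=\{a\in E:Ga\in Rg\},\qquad K_D=\{a\in E:Ha\in Rh\}. \tag{3.6}$$

Their dimensions $\delta_P,\delta_D$ are the *defects* of $\sigma$. The independence hypothesis of [13, Theorem 3.3] implies $\delta_P=0$. We call $\sigma$ *$P$-transversal* if no nonzero $a\in K_P$ has $Ha\perp X_0$, and *$D$-transversal* if no nonzero $a\in K_D$ has $Ga\perp Y_0$.

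Finally, when $A$ and $B$ are positive definite, define a quadratic form on $E$ by

$$q(a)=\min_{\xi\in X}\max_{\eta\in Y}\big[W(\xi,\eta)+2a^T(H^T\xi+G^T\eta)\big]. \tag{3.7}$$

Define $q_P$ by replacing $X$ with $X_0$, and $q_D$ by replacing $Y$ with $Y_0$. In each case the saddle point $(\xi(a),\eta(a))$ is linear in $a$, and the associated bilinear form is

$$(a,a')\mapsto a'^T\big(H^T\xi(a)+G^T\eta(a)\big). \tag{3.8}$$

**LEMMA 3.1** (index). *At a reduced, $P$-transversal joint solution, $q_P$ is negative definite on $K_P$ and nonnegative on the $q_P$-orthogonal complement of $K_P$. In particular, its negative index is $\delta_P$.*

**PROOF.** Mark the given solution, its value $p_0$, and its vector $g_0$ with the index $0$. All matrices are evaluated at this solution. Restrict $x$ to $x_0+X_0$ and $z_i$ to $z_i^0+U_i$. Locally we then have $x\ge0$, $z_i\in D_i$, $s(x\mid C_i)=x^Tw_i^0$, and $y_0^Tz_i=y_0^Tz_i^0$. Put

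$$\Psi=\big(g_J,\ y^Tg,\ \Pi(P-p_0)\big), \tag{3.9}$$

omitting the middle component if $g_0=0$. Nearby zeros of $\Psi$ are feasible for (VP) and have $P=p_0+te$ for some $t$. By weak efficiency, $t\ge0$.

The derivative of $\Psi$ in a direction $v=(\dot x,\dot y,\dot\lambda,\dot z)$, with $\dot\lambda\in E$, is

$$\big(\dot g_J,\ g_0^T\dot y+y_0^T\dot g,\ \Pi(H^T\dot x+G^T\dot y)\big),\qquad \dot g=M^T\dot x-B\dot y+G\dot\lambda-\sum\lambda_i^0\dot z_i. \tag{3.10}$$

Suppose that $(\beta,\gamma,a)\in R^J\times R\times E$ annihilates the derivative in $(y,\lambda)$, where $\gamma=0$ if $g_0=0$. With $\beta'=\beta+\gamma y_0\in R^J$, this says

$$G^T\beta'\in Re,\qquad B\beta'=G(a+\gamma\lambda^0). \tag{3.11}$$

Since $\beta'^TG\lambda^0=\beta'^Tg_0=0$, we get $G^T\beta'=0$. Then $\beta'^TB\beta'=0$, so $\beta'=0$ and $a\in K_P$. Moreover, $a=0$ forces $\gamma=0$ and $\beta=0$. Applied to the derivative in $x$, the annihilator gives $a^TH^T\dot x$. We conclude that:

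(a) if $K_P=0$, the derivative in $(y,\lambda)$ is onto;

(b) by $P$-transversality the full derivative is onto, so $\Psi^{-1}(0)$ is locally a $C^1$ manifold;

(c) every $\xi\in X_0$ with $H^T\xi\perp K_P$ is the $x$-component of a tangent vector to this manifold.

On the manifold $y^Tg=y_0^Tg=0$, so $t=(\lambda^0)^T(P-p_0)-(y-y_0)^Tg$. The linear terms in the Taylor expansion of this expression cancel. Along a curve with velocity $v$ we obtain $t=\frac12\varepsilon^2\Phi(v)+o(\varepsilon^2)$, where

$$\Phi(v)=\dot x^TA\dot x+\dot y^TB\dot y-2\dot y^TG\dot\lambda. \tag{3.12}$$

Hence $\Phi\ge0$ on the tangent space.

Fix $\xi$ as in (c) and a tangent vector $v$ with $\dot x=\xi$. Let $a\in E$ satisfy $Ga\perp Y$. By (3.5), there is a tangent vector of the form $(0,0,a,\dot z)$. Adding arbitrary multiples of it to $v$ in (3.12) shows that $\dot y^TGa=0$. By (3.10), $a^TH^T\xi=0$. As this holds for every such $a$, we have $\Pi H^T\xi\in\Pi G^TY$. Thus the affine set

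$$\{\eta\in Y:\Pi(H^T\xi+G^T\eta)=0\} \tag{3.13}$$

is nonempty. Let $\eta$ maximize $W(\xi,\cdot)$ on it. There is a multiplier $\dot\lambda\in E$ with $M^T\xi-B\eta+G\dot\lambda\perp Y$. By (3.5), $(\xi,\eta,\dot\lambda,\dot z)$ is tangent for a suitable $\dot z$. Since $\eta^TG\dot\lambda=\eta^TB\eta-\xi^TM\eta$, the value of $\Phi$ at this vector is $W(\xi,\eta)$. Therefore $W(\xi,\eta)\ge0$.

Note that $GK_P\perp Y$. If $a$ is $q_P$-orthogonal to $K_P$, then (3.8) gives $H^T\xi(a)\perp K_P$. The vector $\eta$ just constructed for $\xi=\xi(a)$ yields $q_P(a)\ge W(\xi,\eta)\ge0$. If instead $0\ne a\in K_P$, then

$$q_P(a)=\min_{\xi\in X_0}\Big[\max_{\eta\in Y}W(\xi,\eta)+2\xi^THa\Big]<0, \tag{3.14}$$

because the linear term does not vanish on $X_0$. $\square$

When the defect is zero, we need an exact inequality in place of a second-order one.

**LEMMA 3.2.** *Let a reduced joint solution have value $p_0$ and $\delta_P=0$. If $g_0\ne0$, then $\lambda^T(P-p_0)\ge0$ at all nearby feasible points $(x,y,\lambda,z)$ of (VP). If $g_0=0$, the same holds at the nearby feasible points with $g=0$.*

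**PROOF.** Subtracting constants, assume $p_0=0$. Choose $\rho>0$ so that the following hold when each of $x,y,\lambda,z$ is within $3\rho$ of its given value:

- $\lambda>0$ and $\lambda^TP$ is strictly concave in $y$;
- $g_l<0$ for $l\notin J$;
- no feasible point has $P<0$;
- (2.2) applies to the map (3.9), with $u=(y,\lambda)$.

The last requirement can be met by (a) above. Let $\Lambda'$ be the closed ball of radius $2\rho$ about $\lambda^0$ in $\lambda^0+E$. Let $Y'$ be the closed ball of radius $\rho$ about $y_0$, intersected with $R^m_+$ if $g_0\ne0$. Then $y_0$ is the unique maximizer of $(\lambda^0)^TP(x_0,\cdot,z^0)$ on $Y'$, and the maximum is zero.

Suppose that a sequence of points $(x,y,\lambda,z)$ violates the assertion and converges to the given solution. We suppress its index. By concavity and feasibility,

$$\lambda^TP(x,\tilde y,z)\le\lambda^TP(x,y,z)+g^T(\tilde y-y)<0\qquad(\tilde y\in Y'). \tag{3.15}$$

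Take a saddle point $(y^*,\lambda^*)$ of $\tilde\lambda^TP(x,\tilde y,z)$, maximizing over $\tilde y\in Y'$ and minimizing over $\tilde\lambda\in\Lambda'$. Put $p^*=P(x,y^*,z)$. As $|\lambda-\lambda^0|\le\rho$ eventually, (3.15) gives

$$\lambda^{*T}p^*=(\lambda^0)^Tp^*-2\rho|\Pi p^*|\le\lambda^Tp^*-\rho|\Pi p^*|<-\rho|\Pi p^*|. \tag{3.16}$$

Also $(\lambda^0)^Tp^*\ge\lambda^{*T}p^*\ge\lambda^{*T}P(x,y_0,z)\to0$. Uniqueness of the maximizer implies $y^*\to y_0$, and hence $p^*\to0$.

Eventually the ball constraint on $y^*$ is inactive. The vector $g^*$ at $(x,y^*,\lambda^*,z)$ then satisfies $g^*\le0$ and $y^{*T}g^*=0$, with $g^*=0$ if $g_0=0$. So this point is feasible. If $\Pi p^*=0$, then (3.16) gives $p^*<0$, which is impossible. Thus $\Pi p^*\ne0$, and consequently $|\lambda^*-\lambda^0|=2\rho$.

If $g_0=0$, a cluster point of $\lambda^*-\lambda^0$ is now a nonzero element of $K_P$, a contradiction.

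If $g_0\ne0$, use (2.2) to find $(y',\lambda')$ at distance $O(|\Pi p^*|)$ from $(y^*,\lambda^*)$ such that

$$g'_J=g^*_J,\qquad y'^Tg'=0,\qquad P(x,y',z)=te\ \text{ for some }t. \tag{3.17}$$

This point is feasible. Since $y^*$ is supported in $J$, we have $y^{*T}g'=y^{*T}g^*=0$. Hence

$$g^{*T}(y'-y^*)=(g^*-g')^T(y'-y^*)=O(|\Pi p^*|^2). \tag{3.18}$$

Concavity, (3.16), and (3.18) give

$$t=\lambda^{*T}P(x,y',z)\le-\rho|\Pi p^*|+O(|\Pi p^*|^2). \tag{3.19}$$

So $t<0$ eventually, which contradicts the choice of $\rho$. $\square$

We first apply Lemma 3.1 to a fixed pair of programs.

**THEOREM 3.3** (dimension of the common values). *Consider the reduced joint solutions that are both $P$-transversal and $D$-transversal and satisfy $\delta_P+\delta_D\le\delta$. Their values form a set of dimension at most $\delta$. The bound is attained for any prescribed defects with $\delta_P+\delta_D=\delta\le k-2$.*

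**PROOF.** By semialgebraic selection, it suffices to consider a $C^1$ family of such solutions, all of one type, parametrized by a cell of values. Differentiate along this family. Then $\dot x\in X_0$, $\dot y\in Y_0$, and, by (3.5) and its mirror,

$$A\dot x+M\dot y+H\dot\lambda\perp X,\qquad M^T\dot x-B\dot y+G\dot\lambda\perp Y. \tag{3.20}$$

So $(\dot x,\dot y)$ is the saddle point defining both $q_P(\dot\lambda)$ and $q_D(\dot\lambda)$. The derivative of the value is $\dot p=H^T\dot x+G^T\dot y$, and $\lambda^T\dot p=0$.

Suppose that $\dot p\perp K_P+K_D$. By (3.8), Lemma 3.1, and its mirror,

$$0\le q_P(\dot\lambda)=q_D(\dot\lambda)\le0. \tag{3.21}$$

Thus $\dot\lambda$ is a null vector of $q_P$ in the $q_P$-orthogonal complement of $K_P$, where $q_P$ is semidefinite. It is therefore $q_P$-orthogonal to that complement as well as to $K_P$, and hence to all of $E$. By (3.8), $\Pi\dot p=0$, so $\dot p=0$. Consequently the tangent space of the cell projects injectively into $K_P+K_D$, which proves the bound.

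For sharpness, split $E=E_0\oplus E_1\oplus E_2$ orthogonally, with $\dim E_1=\delta_P$ and $\dim E_2=\delta_D$. Identify $R^n$ and $R^m$ isometrically with $E_0\oplus E_1$ and $E_0\oplus E_2$. Let $\xi,\eta$ correspond to $x-(2,\dots,2)^T$ and $y-(2,\dots,2)^T$. Take $C_i=\{0\}$, $D_i=\{0\}$, and

$$f=\xi+\eta+\tfrac12(|\xi|^2-|\eta|^2)e. \tag{3.22}$$

Let subscripts denote components in the splitting, and put $a=\Pi\lambda$. For each $\lambda\in\Lambda$, the point $\xi=-a_0-a_1$, $\eta=a_0+a_2$ is matched and has $x,y>0$. It is reduced and transversal on both sides, with $K_P=E_1$ and $K_D=E_2$.

At any nearby point $(\xi',\eta')$, direct expansion gives $\alpha^T(f'-f)=0$, where

$$\alpha=e/k+\tfrac12(\eta_0'-\xi_0')-\tfrac12(\xi_1'+\xi_1)+\tfrac12(\eta_2'+\eta_2). \tag{3.23}$$

This vector is close to $\lambda$, so it is positive. Hence the point is a joint solution. The projections $\Pi f=a_2-a_1$ of these values fill an open subset of $E_1\oplus E_2$. $\square$

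For $\theta=(\theta_1,\dots,\theta_k)\in R^N$, where $N=k(m+n)$, put

$$f_i^\theta(x,y)=f_i(x,y)+\theta_i^T(x,y). \tag{3.24}$$

This perturbation is equivalent to translating the sets $C_i$ and $D_i$. The next theorem assumes nothing about defects or transversality.

**THEOREM 3.4** (generic failure). *Let $m,n\ge k+1$. For almost every $\theta$, the programs with kernel $f^\theta$ have no nonzero joint solution.*

**PROOF.** *Step 1. Coordinates.* Fix a type with $X_0\times Y_0\ne0$, and let

$$j=\dim X-\dim X_0+\dim Y-\dim Y_0. \tag{3.25}$$

Consider the pairs $(\theta,\sigma)$ in which $\sigma$ is a reduced matched tuple of this type for $f^\theta$. They are parametrized by $b=(x,y,\lambda,z,w,g,h)$ and the restrictions $\hat G,\hat H$ of $G,H$ to $E$. Here $b$ ranges over a product of relatively open polyhedra. The maps $\hat G,\hat H$ are arbitrary, because $\theta$ is recovered from $b,G,H$. The form $W$ depends only on $b$.

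For fixed $\lambda$, the map

$$(z,g,w,h)\mapsto\Big(\sum\lambda_iz_i+g,\ \sum\lambda_iw_i-h\Big) \tag{3.26}$$

has rank $m+n-\dim X-\dim Y$, by (3.5). Let $\varphi$ be the dimension of its fibres. The set of pairs then has dimension $N+d+\varphi-j$.

Let $T:E\to X\times Y$ send $a$ to the orthogonal projection of $(Ha,Ga)$. Regarding $W$ as an invertible symmetric operator on $X\times Y$, we have

$$q(a)=-(Ta)^TW^{-1}Ta. \tag{3.27}$$

Let $\mathcal J_\tau$ consist of the pairs in which $\sigma$ is a joint solution and $\operatorname{rank}T=\tau$. Let $\mathcal J'_\tau$ be the subset on which $\delta_P+\delta_D>0$. We claim that

$$\dim\mathcal J_\tau<N+d+\varphi,\qquad \dim\mathcal J'_\tau<N+d+\varphi-\tau. \tag{3.28}$$

*Step 2. Proof of (3.28).* Fix $b$, and divide the pairs $(\hat G,\hat H)$ that occur in $\mathcal J_\tau$ into finitely many classes as below. For a class of codimension $c$, we must show that $j+c\ge1$, and that $j+c\ge\tau+1$ if a defect is positive. Recall that $m,n\ge d+2$.

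The class with $K_P\cap K_D\ne0$ has

$$c\ge(m-1)+(n-1)-(d-1)\ge d+3, \tag{3.29}$$

which suffices. For the other classes, assume $K_P\cap K_D=0$, and fix the two defects and whether each transversality condition holds.

If $P$-transversality holds, put $\nu_P=\delta_P$. There is a subspace $E_P\subset E$ of dimension $\delta_P$, namely $K_P$, with $\hat GE_P\subset Rg$. The number of linear conditions, less the dimension of the Grassmannian of such subspaces, is at least

$$\delta_P(m-1)-\delta_P(d-\delta_P)\ge\nu_P(\nu_P+1). \tag{3.30}$$

If $P$-transversality fails, put $\nu_P=\dim X_0$. There is a line $E_P\subset E$ with $\hat GE_P\subset Rg$ and $\hat HE_P\perp X_0$. The corresponding count is at least

$$(m-1)+\dim X_0-(d-1)\ge\nu_P+2. \tag{3.31}$$

Define $\nu_D,E_D$ in the mirror way, and put $\nu=\nu_P+\nu_D$. Let $\Omega$ be the set of all $(\hat G,\hat H)$ with $\operatorname{rank}T=\tau$ that admit subspaces $E_P,E_D$ of the specified dimensions, satisfying the specified linear conditions, with $E_P\cap E_D=0$. It contains our class. The conditions imposed on the two subspaces are independent. Hence

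$$\operatorname{codim}\Omega\ge\nu,\quad\text{with strict inequality if }\delta_P+\delta_D>0. \tag{3.32}$$

At a joint solution, $q_P$ has negative index at most $\nu_P$. In the transversal case this is Lemma 3.1. In the other case it holds because $q_P(a)\ge0$ whenever $\xi(a)=0$. Moreover, $q=q_P$ on the subspace where the minimizer in (3.7) lies in $X_0$. So the negative index of $q$ is at most $\nu_P+\dim X-\dim X_0$. Adding the mirror bound for the positive index gives

$$\operatorname{rank}q\le\nu+j. \tag{3.33}$$

Put $t=\tau-\nu-j$, and suppose that $t>0$. We show that (3.33) has codimension at least $t$ in $\Omega$. At least one transversality condition holds, since otherwise $\nu+j=\dim(X\times Y)\ge\tau$. By symmetry, assume that it is $D$-transversality. Let $S\in GL(Y)$ act on $\hat G$, after extending $S$ by the identity on $Y^\perp$. This fixes $g$ and preserves $\Omega$.

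For a fixed element of $\Omega$, consider the map that assigns to $S$ the quadratic form

$$v\mapsto\big((I\oplus S)v\big)^TW^{-1}(I\oplus S)v\qquad\text{on }T(E). \tag{3.34}$$

We claim that this map is transverse to each manifold of forms of fixed rank. By the group property it suffices to check $S=I$. Let $Z$ be the null space of the form at $S=I$. The normal space to the manifold of forms of that rank is the space of quadratic forms on $Z$. The derivative of (3.34) is the form $2u_y^T\dot Sv_y$, where $u=W^{-1}v$. For $0\ne v\in Z$,

$$u_x^Tv_x+u_y^Tv_y=0,\qquad u_x^Tv_x-u_y^Tv_y=u_x^TAu_x+u_y^TBu_y>0. \tag{3.35}$$

Thus $v\mapsto u_y$ and $v\mapsto v_y$ are both injective on $Z$. Every quadratic form on $Z$ is therefore obtained for some $\dot S$, which proves transversality.

Condition (3.33) requires nullity at least $t$. It thus has codimension at least $t(t+1)/2\ge t$ in $GL(Y)$, for each element of $\Omega$. Applying the fibre dimension formula to the action $GL(Y)\times\Omega\to\Omega$ shows that it has codimension at least $t$ in $\Omega$.

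Whatever the sign of $t$, we have obtained

$$j+c\ge j+\operatorname{codim}\Omega+\max(t,0). \tag{3.36}$$

By (3.32), this is at least $\tau$, and at least $\tau+1$ if a defect is positive. If $\tau=0$, the equation $T=0$ itself gives $c\ge1$, since $X\times Y\ne0$. This proves (3.28).

*Step 3. Fibres.* Take $(\theta,\sigma)\in\mathcal J_\tau$ and keep $\theta,x,y$ fixed. By (3.5), every small change of $\lambda$ in $\ker T$ can be compensated by small changes of $z,g,w,h$ within their faces. For each such $\lambda$, the compensating changes form a set of dimension $\varphi$. The resulting tuples are matched and reduced, with the same type, value, and map $T$. By (O), they belong to $\mathcal J_\tau$.

Thus every nonempty fibre of $\mathcal J_\tau$ over $(\theta,\lambda)$ has dimension at least $\varphi$, and every nonempty fibre over $\theta$ has dimension at least $\varphi+d-\tau$. Recall also that any joint solution can be made reduced without changing $x,y,\lambda$. The two inequalities in (3.28), applied to all types and all $\tau$, now show respectively that for almost every $\theta$:

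(I) the weights of the nonzero joint solutions form a set with empty interior in $\Lambda$;

(II) if a nonzero joint solution exists, then there is a reduced one with $\delta_P=\delta_D=0$.

*Step 4. Solutions without defect.* Choose an open box $\mathcal N$ with rational vertices in the space of tuples. Choose also a subset, possibly empty, of the two equations $g=0$, $h=0$. Consider the pairs $(\theta,\lambda)$ admitting a matched tuple in $\mathcal N$ with weight $\lambda$ that satisfies the chosen equations. Let $\mathcal U$ be the interior of this set in $R^N\times\Lambda$, and let $\Theta$ be the projection of $\mathcal U$ to $R^N$. Each $\Theta$ is open and semialgebraic, and there are countably many choices. So almost every $\theta$ avoids all their boundaries.

Fix such a $\theta$ satisfying (I) and (II), and suppose that it has a nonzero joint solution. Take $\sigma_0$ as in (II), with value $p_0$. Choose those of the equations $g=0$, $h=0$ that hold at $\sigma_0$. Choose $\mathcal N\ni\sigma_0$ so small that (O), Lemma 3.2, and its mirror apply throughout it, and that $(x,y)\ne0$ and $A,B$ are positive definite there.

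We claim that $\theta\in\Theta$. In the coordinates of Step 1, move $x_0,y_0$ slightly into the relative interiors of $\mathcal X,\mathcal Y$, keeping the other coordinates fixed. This gives pairs $(\theta',\sigma')$ arbitrarily close to $(\theta,\sigma_0)$, of a type with $j=0$. All reduced tuples of this type satisfy the chosen equations.

On this type, the map $(b,\hat G,\hat H)\mapsto(\theta,\lambda)$ is a submersion at these pairs. To see this, fix $\lambda$. Varying $\hat G,\hat H$ changes the restriction of $a\mapsto\sum a_i\theta_i$ to $E$ arbitrarily. The remaining component is

$$\sum\lambda_i\theta_i=\Big(h-\sum\lambda_iw_i,\ g+\sum\lambda_iz_i\Big)-\nabla(\lambda^Tf)(x,y). \tag{3.37}$$

Variations of the first term cover $X^\perp\times Y^\perp$. Variations of $(x,y)$ cover the quotient, because $W$ is nonsingular on $X\times Y$. Hence $\theta'\in\Theta$. Since $\theta$ is not a boundary point of $\Theta$, the claim follows.

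There is consequently a nonempty open set $O\subset\Lambda$ of weights having matched tuples in $\mathcal N$ that satisfy the chosen equations. By Lemma 3.2 and its mirror,

$$\lambda^TL(x_\lambda,y_\lambda)=\lambda^Tp_0\qquad(\lambda\in O). \tag{3.38}$$

After a semialgebraic selection and a shrinking of $O$, the point $(x_\lambda,y_\lambda)$ is continuous in $\lambda$. By feasibility and (3.3), it is a saddle point of the convex-concave function $\lambda^TL$ on the nonnegative part of the $(x,y)$-box. For $\lambda,\mu\in O$ we therefore have

$$\mu^Tp_0\le\mu^TL(x_\lambda,y_\mu)\le\lambda^Tp_0+(\mu-\lambda)^TL(x_\lambda,y_\mu). \tag{3.39}$$

Letting $\mu$ approach $\lambda$ from every direction in $E$ gives $\Pi(L(x_\lambda,y_\lambda)-p_0)=0$. With (3.38), this yields $L(x_\lambda,y_\lambda)=p_0$. By (O), every $\lambda\in O$ is the weight of a nonzero joint solution. This contradicts (I). $\square$

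The dimension condition in Theorem 3.4 cannot be weakened.

**THEOREM 3.5** (stable solutions). *Let $\min(m,n)\le k$, $C_i=\{0\}$, and $D_i=\{0\}$. There are quadratic functions $f_i$, with $\nabla_{xx}f_i=I$ and $\nabla_{yy}f_i=-I$, such that for every sufficiently small $\theta$ the programs with kernel $f^\theta$ have a nonzero joint solution. It is locally efficient for both programs, and efficient for both if $k=2$.*

**PROOF.** By symmetry, let $m\le k$. Put $\ell=\min(m,k-1)$, $r=(1,-1,0,\dots,0)^T\in R^k$, and $t=x_1-1$. Define an $m\times k$ matrix $\Gamma(t)$ as follows. Its first $\ell$ rows are constant, linearly independent, orthogonal to $r$, and have negative entries. If $m=k$, its last row is its first row plus $\frac12tr^T$. Set

$$f=tr+\Gamma(t)^Ty+\Big(\tfrac12t^2+\sum_{l\ge2}\big(x_l+\tfrac12x_l^2\big)-\tfrac12|y|^2\Big)e. \tag{3.40}$$

The perturbation replaces $\Gamma$ by a matrix $\Gamma_\theta$ that differs from it by a small constant. If $m<k$, let $t_0=0$. If $m=k$, then $\det\Gamma(t)$ is a nonzero multiple of $t$, so we can choose a small $t_0$ with $\det\Gamma_\theta(t_0)=0$. In either case the first $\ell$ rows span the row space of $\Gamma_\theta(t_0)$.

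Let $x_0=(1+t_0,0,\dots,0)^T$, $p_0=f^\theta(x_0,0)$, and $r_\theta=\partial f^\theta(x_0,0)/\partial x_1$. The vector $r_\theta$ is close to $r$, which is independent of the first $\ell$ rows. Hence there are $\kappa$ close to $r/2$ and $\lambda^0\in\Lambda$ close to $e/k$ with

$$\Gamma_\theta(t_0)\kappa=0,\qquad r_\theta^T\kappa=1,\qquad r_\theta^T\lambda^0=0. \tag{3.41}$$

The tuple $(x_0,0,\lambda^0,0,0)$ is matched.

Since $\Gamma_\theta(t_0)$ has negative entries, $(x_0,0,\lambda,0)$ is feasible for (VP) for every $\lambda\in\Lambda$. Weighted weak duality for convex-concave kernels [13, (3.19) and (3.21)] gives $\lambda^TQ\le\lambda^Tp_0$ at every feasible point of (VD) with weight $\lambda$. So our tuple is efficient for (VD).

Now let $(x,y,\lambda,0)$ be feasible for (VP). Put $u=t-t_0$ and $\alpha=\lambda-(r_\theta^T\lambda)\kappa$, so that $r_\theta^T\alpha=0$. Feasibility gives $y^T\Gamma_\theta(t)\lambda\ge|y|^2$. For small $\theta$, (3.41) gives $|r_\theta^T\lambda|\,|\Gamma_\theta(t)\kappa|\le\frac23|u|$. If $\alpha>0$, the terms in $x_2,\dots,x_n$ contribute nonnegatively to $\alpha^TP$, and therefore

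$$\alpha^T(P-p_0)\ge\tfrac12(e^T\alpha)(u^2-|y|^2)+|y|^2-\tfrac23|u||y|\ge0. \tag{3.42}$$

The last inequality holds because $e^T\alpha$ is close to $1$, uniformly in $\lambda$.

Thus no feasible point with $\alpha>0$ has $P\le p_0$, $P\ne p_0$. We have $\alpha>0$ for $\lambda$ near $\lambda^0$, which proves local efficiency. If $k=2$, then $\alpha$ is close to $e/2$ for every $\lambda\in\Lambda$, which proves efficiency. $\square$

**4. Special cases.** We record how the theorems apply to the programs in the literature.

(i) Suppose that $\nabla_{xx}f_i$ and $-\nabla_{yy}f_i$ are positive definite everywhere, that the data are as in Section 3, and that $m,n>k$. For almost every $\theta$, Theorem 3.4 applies to each dual solution with $(x_0,y_0)\ne0$ supplied by [13, Theorem 3.3 or 3.4]. Once $\lambda$ is released, there are feasible points of (VD) arbitrarily close to that solution which improve every objective strictly.

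(ii) If $C_i=\{0\}$ and $D_i=\{0\}$, we obtain the programs of Weir and Mond [12], and every matched tuple is reduced. Theorems 3.4 and 3.5 give the exact threshold for local efficiency in this class, for semialgebraic kernels with definite Hessians. The exception at the origin is necessary. If the $f_i$ are convex-concave with $\nabla_xf_i(0,0)>0$ and $\nabla_yf_i(0,0)<0$, then the origin is matched for every weight and all small $\theta$. By weighted weak duality it is efficient for both programs.

(iii) If $k=2$, the threshold $\min(m,n)\ge3$ is exact for global efficiency as well. If $k\ge3$, Theorem 3.4 still excludes globally efficient nonzero joint solutions, but we have proved sharpness only for local efficiency.

(iv) Polyhedral support functions include weighted $\ell_1$ and $\ell_\infty$ norms. The square root terms in [13, Section 4] are in general not polyhedral, and our proofs do not cover them.
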